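# Fair Diversity Maximization with the Optimal Ratio in Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair max-min diversification asks for $k$ out of $n$ points of a metric space that are as far apart as possible, with the number of points from each of $m$ groups within given bounds. Adriaens and Tatti obtained the ratio $\sqrt{\log m}/(3m)$ in polynomial time for $k\le m$. Later algorithms, whose running time is a fixed polynomial in $n$ times a function of $m$ or of $k$, reach $1/6$ and $1/4$, respectively. We give a deterministic algorithm that meets every bound exactly and has ratio $1/2$. It runs in time $f(\min(k,m),\epsilon)\,n^{2+\epsilon}$ for every $\epsilon>0$. The ratio is optimal unless FPT = W[1], and the exponent of $n$ cannot go below 2. The algorithm has three stages: (i) a reduction to exact quotas in a graph, (ii) a greedy stage that fills the quotas in large steps, and (iii) a repair stage that finds an independent transversal by splitting its instance into pieces that barely overlap. The function $f$ is very large, so the result is a theoretical one.

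## 1 Introduction

Choosing a few dissimilar items from a large collection is a basic step in summarization, search and facility location. Max-min diversification (MMD) scores a selection by the distance between its two closest items. When the items belong to groups, also called *colors*, we may further ask that each group receives a proper share. Moumoulidou et al. [13] posed this problem with exact group sizes, and Wang et al. [16] gave it the following form.

**Problem 1 (FMMD).** The input is a metric space $(V,d)$ with $n$ points, a partition of $V$ into nonempty colors $V_1,\dots,V_m$, an integer $k\ge2$, and integers $\ell_j\le u_j$. A set $S$ is *feasible* if $|S|=k$ and $\ell_j\le|S\cap V_j|\le u_j$ for all $j$. Find a feasible set maximizing
$$\mathrm{div}(S)=\min_{v,w\in S,\ v\ne w}d(v,w).$$

We write OPT for the optimum. We assume that a feasible set exists and that a distance can be read in unit time.

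**Few groups or few representatives.** The main theorem of Adriaens and Tatti [2] gives the ratio $\sqrt{\log m}/(3m)$ when $k\le m$. Often $n$ is large while one of $k$ and $m$ is small: there may be only a few demographic groups, or we may want a short list drawn from many sources. We then want a running time in which the exponent of $n$ does not grow with the small parameter. The best published ratios with such a running time are $1/6$ for the parameter $m$ [11] and $1/4$ for the parameter $k$ [12].

**Results.** We obtain the optimal ratio for both parameters.

**Theorem 1.** *There is a computable function $f$ such that, for every rational $\epsilon>0$, a deterministic algorithm finds a feasible set $S$ with $\mathrm{div}(S)\ge\mathrm{OPT}/2$ in time $f(\min(k,m),\epsilon)\,n^{2+\epsilon}$.*

If $m$ is fixed, then $k$ may be arbitrary. If $k$ is fixed, then $m$ may be as large as $n$. Section 4 shows that both the ratio and the exponent 2 are optimal. Table 1 compares the theorem with earlier work.

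Theorem 1 does not give polynomial time when $k$ and $m$ are both large, so it does not replace the polynomial-time guarantees in that range. Our bound on $f$ is not elementary, and we report no experiments.

**Table 1.** Ratios for FMMD with no violation of the constraints. An asterisk marks results stated for $\ell_j=u_j$.

| Paper | Ratio | Running time |
|---|---|---|
| [1]* | $1/((m+1)(1+\epsilon))$ | polynomial |
| [2], for $k\le m$ | $\sqrt{\log m}/(3m)$ | polynomial, randomized |
| [11]* | $1/6$ | $2^{\mathcal O(m2^m)}\,\mathrm{poly}(n)$ |
| [11] | $1/6$ | $2^{2^{\mathcal O(m^2)}}\,\mathrm{poly}(n)$ |
| [16] | $(1-\epsilon)/5$ | $\mathcal O(mkn+m^k\log\frac1\epsilon)$ |
| [12]* | $1/4$ | $2^{\mathcal O(k)}\,\mathrm{poly}(n)$ |
| [5]* | $1/4$ | $n^{m^{\mathcal O(m)}}$ |
| [5]*, for $m=2$ | $1/2$ | polynomial |
| **this paper** | $1/2$ | $f(\min(k,m),\epsilon)\,n^{2+\epsilon}$ |

**Techniques.** Join two points if they are closer than $\mathrm{OPT}/2$. An optimal solution is then a *packing*, that is, a set of vertices with pairwise disjoint closed neighborhoods. It suffices to find a feasible set that is merely independent. The core of the paper is the case of one vertex per class. A *transversal* has exactly one vertex from each class.

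**Theorem 2.** *Let the $n$ vertices of a graph be partitioned into $q$ classes, and suppose that some transversal is a packing. Then an independent transversal can be found deterministically in time $f_0(q,\epsilon)\,n^{2+\epsilon}$, where $f_0$ is computable.*

Without the promise, this is the W[1]-hard multicolored independent set problem.

Every vertex has at most one neighbor in the hidden packing, and we call the class of that neighbor its *type*. An independent partial transversal whose types all lie among its own classes can be kept for good, and the remaining classes solved recursively.

Such a set need not be available. Let each of $q\ge3$ classes be a copy of $\{1,\dots,N\}$, and join $x$ in class $i$ to $y$ in class $i+1 \pmod q$ when $x>y$. The independent transversals are the $N$ constant ones, and all of them are packings. This instance, however, splits into $N$ disjoint pieces.

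We show that one of these two things always happens. Either a short search finds a set to keep, or the instance splits into much smaller pieces, with each vertex lying in only a bounded number of them.

## 2 Related Work

**MMD.** Without colors, a greedy algorithm has ratio $1/2$, and a better ratio is NP-hard [15].

**Fair MMD.** The algorithms of [13, 1, 2] form clusters and assign them to colors by a flow. Their ratios decrease with $m$.

Mahabadi et al. [11] and Ansari et al. [5] obtain constant ratios by local search. Both keep points of the same color far apart, so that a new point conflicts with at most one chosen point of each color. In [11] this separation also yields a kernel. The separation costs a constant factor, and we cannot afford it. Our repair stage takes from these papers the idea of a bounded exchange described by the color counts of its blockers. Ansari et al. ask whether $1/2$ is attainable for every constant $m$. Theorem 1 attains it with an exponent that does not depend on $m$.

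Mestre et al. [12] round the linear program of Addanki et al. [1]. They show that no exactly fair rounding of it beats $1/4$.

**Independent transversals.** Haxell's augmenting argument [10] was made algorithmic by Graf and Haxell [9] and is the basis of [12]. Sets that are hard to dominate, such as packings, also underlie the Hall-type theorem of Aharoni and Haxell [3].

Growing a bounded pool of test vertices is in the spirit of the progressive algorithms of Fabiański et al. [8]. Extracting a homogeneous pattern by Ramsey's theorem is also standard in parameterized algorithms, see for example [7]. The algorithms for independent sets in [7, 8] exclude ladder-like patterns such as the one in the example above. Our graphs may contain them.

## 3 Algorithm

Section 3.1 reduces FMMD to exact quotas in a graph. Section 3.2 fills the quotas until some set of colors is nearly tight. Section 3.3 repairs such a set using Theorem 2, which is proved in Sections 3.4–3.6. Section 3.7 combines the stages.

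We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$. A set $S$ *dominates* $v$ if $N[v]\cap S\neq\emptyset$. Thus a single vertex dominates at most one vertex of a packing.

Constants in $\mathcal O(\cdot)$ may depend computably on the parameters, but never on $n$. To *guess* means to try all options. Every output is checked, and all time bounds also hold for wrong guesses and when a promise is false.

### 3.1 Preprocessing

**Problem 2.** The input is a graph whose vertices are partitioned into $m$ colors, with quotas $k_1,\dots,k_m$. A set is *exact* if it has $k_j$ vertices of each color $j$. Given the promise that an exact packing exists, find an exact independent set.

**Proposition 1.** *Let $\tau>0$ and $\kappa=\min(k,m)$. In time $\mathcal O(n^2\log n)$ we can build $\mathcal O(\log n)$ instances of Problem 2, each with at most $4\kappa$ colors and $\mathcal O(n)$ vertices, such that:*

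1. *an exact independent set in any of them yields a feasible set of diversity at least $\tau/2$;*
2. *if $\tau\le\mathrm{OPT}$, one of them has an exact packing.*

*The constants depend only on $\kappa$.*

*Proof.* Let $O$ be an optimal solution. If $m>2k$, we first reduce the number of colors by color coding [4]. Naor et al. [14] construct, in time $e^kk^{\mathcal O(\log k)}m\log m$, a family of $e^kk^{\mathcal O(\log k)}\log m$ maps $[m]\to[k]$ such that every $k$-subset of $[m]$ is mapped injectively by one of them. Guess a map that is injective on the colors used by $O$.

Keep the at most $k$ colors with $\ell_j>0$. The map sorts the other colors into $k$ buckets. For each bucket, guess the number $a$ of points of $O$ in it. Merge its colors with $u_j\ge a$ into one color with both bounds equal to $a$, and discard its other colors.

Any feasible set of the new instance is feasible for the old one, and $O$ stays feasible for the right guess. We discard guesses that leave no feasible set. So we may assume that $m\le2\kappa$, and also that $u_j\le|V_j|$.

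Now build the graph.

- Each point of $V_j$ gives two adjacent vertices: a *mandatory* one of color $(j,1)$ and an *optional* one of color $(j,2)$. These colors have quotas $\ell_j$ and $u_j-\ell_j$.
- Vertices of distinct points are adjacent if the points are closer than $\tau/2$.
- There are $D=\sum_ju_j-k$ further components, each a clique with one dummy vertex of every color $(j,2)$.

An exact independent set has at most $D$ dummies. It therefore represents at least $k$ distinct points, of which between $\ell_j$ and $u_j$ lie in $V_j$. Dropping optional points leaves a feasible set of diversity at least $\tau/2$.

Conversely, represent $\ell_j$ points of $O\cap V_j$ by mandatory vertices and the rest by optional ones. Complete the quotas with $D$ dummies from distinct cliques. If $\tau\le\mathrm{OPT}$, the triangle inequality shows that this set is a packing. ∎

### 3.2 Filling the quotas in large steps

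From now on, $n$ and $m$ refer to an instance of Problem 2, and $O$ is a fixed exact packing. A *partial solution* is an independent set $S$ with at most $k_j$ vertices of each color $j$. The *shortfall* of color $j$ is $k_j$ minus the number of vertices of that color in $S$.

For a set $I$ of colors, $S_I$ denotes the part of $S$ with colors in $I$. Let
$$F(S,I)=\{o\in O_I : o\text{ is not dominated by }S_I\}.$$
The algorithm cannot compute $F(S,I)$, which appears only in the analysis. Let $\Lambda$ be the least power of two that is at least $9m^3$.

**Proposition 2.** *Let $S$ be a partial solution that meets the quotas of $I$, and let the color $\rho$ have shortfall $\Delta\ge1$. Suppose that for some $M\ge\Lambda^m$,*
$$|F(S,I)|\le M\quad\text{and}\quad |F(S,J)|\ge2M\ \text{ for all }J\supseteq I\cup\{\rho\}.$$
*Then in time $\mathcal O(n^2\log^mn)$ we can find a partial solution that keeps $S_I$, increases no shortfall, and decreases the shortfall of $\rho$ by at least $\Delta/(2\Lambda^m)$.*

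*Proof.* Let $J_1=[m]$. Given $J_t$, put $F_t=F(S,J_t)$ and let $j_t$ be the color outside $I$ that is most frequent in $F_t$. If $j_t=\rho$, stop and put $z=t$. Otherwise put $J_{t+1}=J_t\setminus\{j_t\}$. At most $M$ vertices of $F_t$ have colors in $I$, so at least $|F_t|/(2m)$ have color $j_t$.

Let $\psi_t$ be the largest power of two not exceeding $\min_{s\le t}|F_s|$. Then $\psi_1\ge\dots\ge\psi_z\ge\Lambda^m$. We guess the colors $j_t$ and the numbers $\psi_t$. There are $\mathcal O(\log^mn)$ options.

Define
$$e_t=\sum_{o\in O_{J_t}}\max\bigl(|N[o]\cap S_{J_t}|-1,\,0\bigr).$$
Since the sets $N[o]$ are disjoint,
$$|O_{J_t}|-|F_t|+e_t\le|S_{J_t}|\le|O_{J_t}|-\Delta .$$
So $e_t+\Delta\le|F_t|$. As $e_t$ is nonincreasing in $t$, we get $e_t+\Delta\le2\psi_t$.

Call a vertex of color $j_t$ *light* if it is not dominated by $S_{J_t}$ and, for each $s<t$, it has at most $9m^2\psi_s/\psi_t$ neighbors of color $j_s$ in $S$. A vertex of $F_t$ that violates the condition for $s$ contributes at least $8m^2\psi_s/\psi_t$ to $e_s\le 2\psi_s$. There are thus at most $\psi_t/(4m^2)$ such vertices for each $s$. Hence $O$ has at least $\psi_t/(4m)$ light vertices of color $j_t$.

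For $t=z,\dots,1$, greedily pick $n_t=\psi_t/\Lambda^t$ light vertices of color $j_t$, none dominated by the earlier picks. The numbers $n_t$ are positive integers. Before any pick at level $t$, the number of earlier picks is less than
$$\sum_{s\ge t}n_s\le2\psi_t/\Lambda\le\psi_t/(4m).$$
Each of them dominates at most one vertex of $O$, so a suitable vertex always exists.

Insert the picked vertices into $S$ and remove their neighbors. Only the colors $j_s$ with $s<z$ lose vertices. Color $j_s$ gains $n_s$ and loses at most
$$\sum_{t>s}n_t\cdot\frac{9m^2\psi_s}{\psi_t}\le\frac{9m^3\psi_s}{\Lambda^{s+1}}\le n_s .$$
Color $\rho$ gains $n_z\ge\Delta/(2\Lambda^m)$. Finally, discard any vertices beyond the quotas. Each guess takes $\mathcal O(n^2)$ time. ∎

### 3.3 Repairing a nearly tight set of colors

**Proposition 3.** *Let $S=S_I$ be a partial solution with $|F(S,I)|\le M$. In time $\mathcal O(n^{2+\epsilon})$, with a constant depending on $m$, $M$ and $\epsilon$, we can find a partial solution $S'=S'_I$ that meets the quotas of $I$ and has $|S\setminus S'|\le2mM$.*

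*Proof.* The *blockers* of a vertex $v$ are the members of $N[v]\cap S$. The vertices of $O_I$ have disjoint sets of blockers, of total size at most $|S|\le|O_I|$. At most $M$ of these vertices have no blocker, so at most $M$ have two or more. Call the remaining vertices of $O_I$ *simple*.

For each simple $o$, draw an arc from the color of its blocker to the color of $o$. Color $j$ has out-degree at most $k_j$. Its in-degree is $k_j$ minus the number of non-simple vertices of color $j$. The positive differences between out-degree and in-degree therefore sum to at most $2M$.

Delete directed cycles, including loops, until none is left. The remaining arcs split into at most $2M$ paths, each with at most $m-1$ arcs. Let $O'$ consist of the non-simple vertices and the vertices whose arcs remain. Then $|O'|\le2mM$.

In every color, the omitted vertices are exactly as many as their blockers. This has two consequences. First, $O'$ has at most $|O'|$ blockers. Second, inserting $O'$ and removing its blockers gives the same color counts as doing so with all of $O_I$. These counts are at least the quotas.

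Guess $q=|O'|$ and, for each member of $O'$, its color and its number of blockers of each color. For each member, form a class containing a copy of every vertex with the same data. Join copies in different classes if their originals are equal or adjacent. The copies of $O'$ form a transversal that is a packing, so Theorem 2 finds an independent transversal.

Its originals form an independent set $T$ of size $q$. The set $(S\setminus N[T])\cup T$ has at least $k_j$ vertices of each color $j\in I$, since shared blockers only help. Discard the surplus to obtain $S'$. We have $|S'|\ge|S|$ and $|S'\setminus S|\le q$, so $|S\setminus S'|\le q\le2mM$. ∎

### 3.4 Learning the types

We now describe the procedure FIND that proves Theorem 2. Its input is a graph on $U=U_1\cup\dots\cup U_q$, and $c(v)$ denotes the class of $v$. We delete the edges inside classes, which keeps the promise and does not change the independent transversals. We use the following terms.

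- A *partial IT* is an independent set with at most one vertex per class.
- A *witness* is a transversal $O=\{o_1,\dots,o_q\}$, with $o_j\in U_j$, that is a packing.
- The *type* $t_O(v)$ is $j$ if $v$ is adjacent to $o_j$, and $0$ if $v$ has no neighbor in $O$.
- A set $X$ is *$\delta$-small* if $|X\cap U_j|\le\delta|U_j|$ for all $j$.

FIND returns an independent transversal or fails. It must not fail if a witness exists. It fails at once if a class is empty, and it uses exhaustive search if $q\le2$. So let $q\ge3$.

A *subcall* is a call of FIND on an induced subgraph with fewer classes. By induction, a subcall succeeds whenever that subgraph has a witness. A step is *cheap* if it makes $\mathcal O(\log n)$ subcalls and takes $\mathcal O(n^2\log n)$ further time. *Bounded* means bounded by a computable function of $q$ and the accuracy parameters.

FIND stops as soon as it sees an independent transversal. **Lemmas 1 and 2 and Propositions 4–6 describe the case in which it has not stopped.**

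To *test* a set $Q$ of bounded size, go through all nonempty partial ITs $S\subseteq Q$. If $S$ meets every class, return it. Otherwise make a subcall on the classes missed by $S$, with the neighbors of $S$ deleted. If the subcall succeeds, return its output together with $S$.

**Lemma 1.** *Let $Q$ be a tested set and $O$ a witness. Every nonempty partial IT $S\subseteq Q$ has a vertex whose type is a class missed by $S$. In particular:*

*(a) no vertex of $Q$ has type $0$;*

*(b) if $\{s_j: j\ne i\}\subseteq Q$ is a partial IT with $s_j\in U_j$, then iterating $j\mapsto t_O(s_j)$ from any class leads to $i$.*

*Proof.* If $S$ had no such vertex, the vertices of $O$ in the missed classes would be a witness for the subcall, and FIND would have stopped. For (a), take a single vertex. For (b), a cycle of the map would give a set $S$ contradicting the first claim. ∎

Although $O$ is unknown, its types can be learned almost everywhere.

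**Proposition 4.** *Given $\delta>0$, a cheap step outputs a bounded number of maps $\alpha:U\to[q]$ such that, for every witness $O$, one of them agrees with $t_O$ outside a $\delta$-small set.*

*Proof.* We compute candidates for the restriction of $\alpha$ to each class $U_i$, and output all combinations. Fix $i$. Put $\mu(X)=|X\cap U_i|/|U_i|$ and $L=\lceil2q^3/\delta\rceil$.

For each $j\ne i$, guess $\lfloor L\mu(N(o_j))\rfloor$ and keep only the vertices $v\in U_j$ for which $\lfloor L\mu(N(v))\rfloor$ has this value. Make a subcall on these $q-1$ classes. For the right guess, it returns a partial IT $S=\{s_j:j\ne i\}$ with
$$\mu(N(s_j))\le\mu(N(o_j))+1/L.\tag{1}$$
If some $w\in U_i$ has no neighbor in $S$, we stop with $S\cup\{w\}$. Otherwise let $\alpha(w)$ be the class of some neighbor of $w$ in $S$.

Let $A_j$ be the set of $w\in U_i$ whose only neighbor in $S$ is $s_j$. Consider those sets $N(v)\cap A_j$, for $v\in U$ and $j\ne i$, that have measure at least $1/L$. There are at most $qn$ of them, so the greedy algorithm hits them all with a set $Z$ of size $\mathcal O(\log n)$. Test $S$, and test $S\cup\{w\}$ for each $w\in Z$. All of this is cheap.

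We now analyze the right guess. Write $t=t_O$. For $j\ne i$, define $\mathrm{ht}(j)$ as $q$ minus the number of steps that $j\mapsto t(s_j)$ takes from $j$ to $i$. By Lemma 1(b), $1\le\mathrm{ht}(j)\le q-1$. Put $\mathrm{ht}(0)=0$.

Let $X$ consist of the vertices of $U_i$ with several neighbors in $S$, together with all sets $N(o_j)\cap A_{j'}$ of measure below $1/L$. The sets $N(o_j)$ are disjoint and the sets $N(s_j)$ cover $U_i$. So by (1), the first part of $X$ has measure at most $q/L$. Hence $\mu(X)\le(q+(q-1)^2)/L\le q^2/L$.

We claim that if $w\in U_i\setminus X$ and $\alpha(w)\ne t(w)$, then $\mathrm{ht}(\alpha(w))>\mathrm{ht}(t(w))$. This is clear if $t(w)=0$. Otherwise put $j=t(w)$ and $j'=\alpha(w)$. The set $N(o_j)\cap A_{j'}$ has measure at least $1/L$, so it contains some $w'\in Z$.

Replacing $s_{j'}$ by $w'$ in $S$ gives a partial IT that lies in a tested set and misses only class $j'$. By Lemma 1(b), following its types from $j$ leads to $j'$. This must happen before class $i$ is reached, because $t(w')=j$ would then close a cycle. So $j'$ lies on the path from $j$ to $i$, which proves the claim.

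On $X$, the difference $\mathrm{ht}(\alpha(w))-\mathrm{ht}(t(w))$ is at least $1-q$. Averaging this difference over $U_i$ and using (1) gives
$$\mu(\{w:\alpha(w)\ne t(w)\})-q\mu(X)\le\sum_{j\ne i}\mathrm{ht}(j)\bigl(\mu(N(s_j))-\mu(N(o_j))\bigr)\le q^2/L .$$
The error therefore has measure at most $(q^3+q^2)/L\le\delta$. ∎

### 3.5 Finding pivots and small sets

A *pivot* is a set $P$ of at most $q^2$ vertices that contains, for each $i$, a partial IT missing only class $i$. A map $t$ *rotates* $P$ if there is a permutation $\pi$ of $[q]$, consisting of a single cycle, with $t(v)=\pi(c(v))$ for all $v\in P$.

**Proposition 5.** *Given $B\subseteq U$ and $\eta>0$, a cheap step either reports correctly that no witness is contained in $B$, or returns a pivot $P\subseteq B$ and an $\eta$-small set $X(P)$. In the second case, $t_O$ rotates $P$ for every witness $O$ that is disjoint from $X(P)$.*

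*Proof.* Apply Proposition 4 with $\delta=\eta/q^2$. For each output map $\alpha$, put
$$D_\alpha(v)=\{w\in N(v):\alpha(w)\ne c(v)\}.$$
Keep the vertices $v\in B$ for which $D_\alpha(v)$ is $\delta$-small. For each $i$, make a subcall on the kept vertices outside class $i$.

If a witness lies in $B$, its vertices are all kept for the right $\alpha$, and all $q$ subcalls succeed. So if there is no $\alpha$ for which they all succeed, we report that $B$ contains no witness. Otherwise fix such an $\alpha$ and let $P$ be the union of the $q$ outputs. Put $X(P)=\bigcup_{v\in P}D_\alpha(v)$ and test $P$.

Let $O$ be any witness disjoint from $X(P)$, not necessarily contained in $B$. Each $v\in P$ has a type $j\ne0$. Since $o_j\notin D_\alpha(v)$, we have $\alpha(o_j)=c(v)$. Every class occurs in $P$, so the map $j\mapsto\alpha(o_j)$ is onto, and hence a permutation. Its inverse $\pi$ satisfies $t_O(v)=\pi(c(v))$ on $P$. By Lemma 1(b), $\pi$ is a single cycle. ∎

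A *labeling* of $Q$ is a map $Q\to[q]$. The next step finds a bounded set whose types confine some vertex of the witness to a small set.

**Proposition 6.** *Given $0<\gamma\le1/q$, a cheap step outputs a set $Q_0$ of bounded size and a $\gamma$-small set $Y(b)$ for each labeling $b$ of $Q_0$. Every witness $O$ meets $Y(t_O|_{Q_0})$.*

*Proof.* We build a decision tree. Each node holds a set $B$, and the root holds $U$. Write $B_j=B\cap U_j$. *Querying* a vertex $v$ creates one child for each answer $j\in[q]$. In that child, $B_j$ keeps only the neighbors of $v$, and every other class keeps only the non-neighbors.

Put $\delta=\gamma/2$. Say that $v$ *points to* $j$ if it is adjacent to more than a $1-\delta$ fraction of $B_j$ and to less than a $\delta$ fraction of every other $B_{j'}$. If $v$ does not point to $j$, then the answer $j$ removes at least a $\delta$ fraction of some class. At each node, apply the first rule that fits.

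1. If $|B_j|\le\gamma|U_j|$ for some $j$, make a leaf with $Y=B_j$.
2. If some $v\in B$ points to no class, query it.
3. If there are nonadjacent $v\in B_i$ and $v'\in B_j$ pointing to $j$ and $i$, respectively, query both. The pair of answers $(j,i)$ becomes a leaf with $Y=\emptyset$.
4. Otherwise make a leaf. Choose a class $j$ to which at least $|B_1|/q$ vertices of $B_1$ point. Let $Y$ consist of the vertices of $B_1$ not pointing to $j$ and the vertices of $B_j$ not pointing to $1$.

Every step to a child that is not a leaf removes a $\delta$ fraction of some class. So the depth is at most $q\lceil\delta^{-1}\ln(1/\gamma)\rceil+1$. Let $Q_0$ be the set of all queried vertices, and test it. A labeling $b$ of $Q_0$ determines a leaf, and $Y(b)$ is the set at that leaf.

We check that $Y$ is $\gamma$-small in rule 4. Let $A\subseteq B_1$ be the set of vertices pointing to $j$. Fewer than $\delta|A||B_j|$ pairs in $A\times B_j$ are nonadjacent. A vertex of $B_j$ that does not point to $1$ points to another class. It therefore has fewer than $\delta|B_1|\le|A|/2$ neighbors in $A$. So there are fewer than $2\delta|B_j|=\gamma|B_j|$ such vertices.

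In particular, at least $|B_j|/q$ vertices of $B_j$ point to $1$. The same argument with the two classes exchanged then bounds $|Y\cap B_1|$ by $\gamma|B_1|$.

Finally, follow the types of a witness $O$ down the tree. They are nonzero by Lemma 1(a), and $O$ stays inside $B$. Lemma 1, applied to $\{v,v'\}$, excludes the empty leaf of rule 3. In rule 1, $O$ meets $Y$. In rule 4 it also meets $Y$, since otherwise rule 3 would apply to $o_1$ and $o_j$. ∎

### 3.6 Splitting into pieces with small overlap

For a labeling $t$ of a set $Q$, define
$$B(t)=\{v\in U: N(v)\cap Q=t^{-1}(c(v))\}.$$
If $O$ is a witness and $Q$ has no vertex of type $0$, then $O\subseteq B(t_O|_Q)$.

Put $R=q\,(q!)^2$. By Ramsey's theorem, there is a computable $h$ such that every coloring of the pairs of an $h$-element set with $(q!)^{2R}$ colors has a monochromatic subset of size $q$. Note that $h$ depends only on $q$. We choose $\gamma$ afterwards, in the proof of Theorem 2.

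---

**Algorithm 1.** FIND$(U_1,\dots,U_q)$, for $q\ge3$.

1. Compute $Q_0$ and the sets $Y(b)$ by Proposition 6.
2. For $s=1,\dots,R$: apply Proposition 5 to $B(t)$ for every labeling $t$ of $Q_{s-1}$, and let $Q_s$ be the union of $Q_{s-1}$ and the pivots returned.
3. Test $Q_R$. Let $X$ be the union of all the sets $X(P)$.
4. Call a labeling $t$ of $Q_R$ *viable* if it rotates every pivot from line 2 and, in each round $s$, its restriction to $Q_{s-1}$ received a pivot. Denote that pivot by $P_s(t)$.
5. For each labeling $b$ of $Q_0$, let $C(b)$ be the union of $B(t)$ over all viable $t$ that extend $b$.
6. Call FIND on the following *pieces*, and fail if all calls fail:
   - for each $j$, the set $U$ with class $j$ restricted to $X$;
   - for each $b$ and $j$, the set $C(b)$ with class $j$ restricted to $Y(b)$.

---

We have $|Q_s|\le|Q_{s-1}|+q^2q^{|Q_{s-1}|}$. So the number of pivots has a bound that depends only on $q$ and $\gamma$. We take $\eta$ in line 2 to be $\gamma$ divided by this bound, which makes $X$ a $\gamma$-small set. Lines 1–5 are cheap.

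The number of pieces grows rapidly as $\gamma$ decreases. Their overlap does not.

**Lemma 2.** *Every vertex lies in fewer than $h$ of the sets $C(b)$.*

*Proof.* Suppose that some vertex $u$, of class $j_0$, lies in $h$ of these sets. Then there are viable labelings $t_1,\dots,t_h$ with distinct restrictions to $Q_0$ and with $u\in B(t_a)$ for every $a$. They all have the same preimage of $j_0$, namely $N(u)\cap Q_R$. We construct an independent transversal inside $Q_R$. The test in line 3 would have found it, which is a contradiction.

We use the following consequence of the definition of $B(\cdot)$:
$$\text{for }w\in Q_{s-1}\text{ and }v\in P_s(t),\quad w\text{ is adjacent to }v\iff t(w)=c(v).\tag{2}$$

For $a<a'$ and each round $s$, record two permutations: the one by which $t_{a'}$ rotates $P_s(t_a)$, and the one by which $t_a$ rotates $P_s(t_{a'})$. Color the pair $\{a,a'\}$ by this list. By the choice of $h$, we may renumber the labelings, preserving their order, so that all pairs among $t_1,\dots,t_q$ have the same list.

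By the choice of $R$, some rounds $s_1<\dots<s_q$ carry the same pair of permutations $(r,g)$ in this list. Write $P_{a,y}=P_{s_y}(t_a)$. Let $v\in P_{a,y}$ and $v'\in P_{a',y'}$, where $y<y'$ and $a\ne a'$. By (2),
$$v\text{ is adjacent to }v'\iff c(v')=\begin{cases}r(c(v))&\text{if }a<a',\\ g(c(v))&\text{if }a>a'.\end{cases}\tag{3}$$

The pivot $P_{2,1}$ is rotated by $t_3$ through $r$, and by $t_1$ through $g$. These two labelings have the same preimage of $j_0$. Hence $r^{-1}(j_0)=g^{-1}(j_0)$. Call this class $p$.

*Case 1: $r\ne g$.* Number the classes along $g$, so that $x(j_0)=1$, $x(g(j_0))=2$, and so on up to $x(p)=q$. The sequence $j_0,r(j_0),\dots,p$ also visits every class. If $x$ increased at each of its steps, we would have $r=g$. So some class $i\ne p$ has $x(r(i))<x(i)$.

Now number the classes backwards along $r$, so that $y(i)=1$, $y(r^{-1}(i))=2$, and so on up to $y(r(i))=q$. Then $y(r(j))<y(j)$ for all $j\ne i$. For each class $j$, choose a vertex $v_j$ of that class from $P_{x(j),y(j)}$.

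Suppose that $v_j$ and $v_{j'}$ are adjacent, where $y(j)<y(j')$.

- If $x(j)<x(j')$, then (3) gives $j'=r(j)$. This forces $j=i$, which contradicts $x(r(i))<x(i)$.
- If $x(j)>x(j')$, then (3) gives $j'=g(j)$. This forces $j=p$ and $j'=j_0=r(p)$. But $p\ne i$, so $y(r(p))<y(p)$, again a contradiction.

Thus the vertices $v_j$ form an independent transversal.

*Case 2: $r=g$.* Choose $w\in Q_0$ with $t_1(w)\ne t_2(w)$, and let $i=c(w)$. By (2), neither label is $i$, because there are no edges inside classes.

Cut the sequence $r(i),r^2(i),\dots,r^{q-1}(i)$ into a front part and a back part, each containing one of the two labels. Write $\{a,a'\}=\{1,2\}$, with $t_a(w)$ in the front part and $t_{a'}(w)$ in the back part. Take a partial IT on the back classes from $P_{a,1}$, and a partial IT on the front classes from $P_{a',2}$. Both exist by the definition of a pivot.

By (2), $w$ has no neighbor in either of them. The permutation $r$ maps each back class to a back class or to $i$. So by (3), there is no edge between the two partial ITs. Together with $w$, they form an independent transversal. ∎

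*Proof of Theorem 2.* Suppose that lines 1–5 do not stop, and let $O$ be a witness. If $O$ meets $X$, it lies in a piece of the first kind.

Otherwise consider $t=t_O|_{Q_R}$, which is a labeling by Lemma 1(a). For each $s$, the set $B(t|_{Q_{s-1}})$ contains $O$, so it received a pivot. By Proposition 5, $t$ rotates all pivots. Hence $t$ is viable, and $O\subseteq C(b)$ for $b=t|_{Q_0}$. By Proposition 6, $O$ meets $Y(b)$, so it lies in a piece of the second kind.

In every piece, some class has at most $\gamma$ times its former size. Correctness follows by induction on the number of vertices.

For the running time, fix $0<\theta\le1$ and choose a rational $0<\gamma\le(qh)^{-q/\theta}$. Consider the tree of calls made in line 6, ignoring pieces with an empty class. The product of the class sizes starts at most $n^q$ and drops by a factor of at least $1/\gamma$ at each level. So the depth is at most
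$$\frac{q\log n}{\log(1/\gamma)}\le\frac{\theta\log n}{\log(qh)} .$$
By Lemma 2, each vertex of a node passes to at most $q+q(h-1)=qh$ of its pieces. It therefore appears in at most $2n^\theta$ nodes of the tree.

Assume inductively that a subcall on $n'$ vertices takes time $\mathcal O(n'^{\beta})$, where $\beta\ge2$. A node with $n'$ vertices then costs $\mathcal O(n'^{\beta}\log n)$, apart from its children. The sizes of all nodes sum to at most $2n^{1+\theta}$. So the whole tree costs
$$\mathcal O(n^{\beta+\theta}\log n)\subseteq\mathcal O(n^{\beta+2\theta}).$$
Starting from $\beta=2$ for two classes, we obtain the exponent $2+2q\theta$. Use $\theta=\min(1,\epsilon/(2q))$ throughout, where $q$ is the number of classes in the initial call. ∎

### 3.7 Putting everything together

We solve Problem 2 by calling SOLVE$(\emptyset,\emptyset,\Lambda^m)$. A step below is *successful* if its output has the properties stated in the corresponding proposition. These properties can be checked without knowing $O$.

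---

**Algorithm 2.** SOLVE$(I,S,M)$, where $S$ meets the quotas of $I$.

1. If $S$ is exact, return it. Otherwise let $\rho$ be a color with the largest shortfall.
2. Run the step of Proposition 2. If it is successful, update $S$ and go to line 1.
3. For each $J\supseteq I\cup\{\rho\}$, run the step of Proposition 3 on $S_J$ with the bound $2M$. If it returns $S'$ successfully, call SOLVE$(J,S',(4m+2)M)$.
4. Return any exact set found in line 3, or fail if there is none.

---

**Proposition 7.** *Algorithm 2 solves Problem 2 in time $\mathcal O(n^{2+\epsilon})$, with a constant depending only on $m$ and $\epsilon$.*

*Proof.* We show that some branch keeps the invariant $|F(S,I)|\le M$. It holds initially, and line 2 does not change $S_I$.

If line 2 is unsuccessful, then by Proposition 2 some $J\supseteq I\cup\{\rho\}$ has $|F(S,J)|<2M$. For this $J$, Proposition 3 succeeds and removes at most $4mM$ vertices of $S_J$. Each of them dominated at most one vertex of $O$, so $|F(S',J)|\le(4m+2)M$. Since $I$ grows in every recursive call, this branch ends with an exact set.

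The recursion has depth at most $m$, and each call makes at most $2^m$ further calls. So $M$ stays bounded by a function of $m$. Each success in line 2 multiplies the total shortfall by at most $1-1/(2m\Lambda^m)$. Line 2 therefore runs $\mathcal O(\log n)$ times per call. The time bound follows from Propositions 2 and 3. ∎

*Proof of Theorem 1.* For a threshold $\tau$, apply Proposition 7, with $\epsilon/2$ in place of $\epsilon$, to the instances of Proposition 1. Whenever this succeeds, we obtain a feasible set of diversity at least $\tau/2$. It succeeds for every $\tau\le\mathrm{OPT}$.

Sort the distinct pairwise distances, one of which is OPT. Binary search finds a successful $\tau$ that is either the largest distance or is followed by an unsuccessful one. In both cases $\tau\ge\mathrm{OPT}$. The search uses $\mathcal O(\log n)$ thresholds, and the logarithmic factors are absorbed into $n^{\epsilon/2}$. ∎

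## 4 Lower bounds

Two standard constructions show that Theorem 1 is tight. The first is the reduction used in [15].

**Proposition 8.**

*(a) Unless FPT = W[1], no algorithm achieves a ratio above $1/2$ in time $f(k,m)\,n^{\mathcal O(1)}$ with an absolute constant in the exponent.*

*(b) Any algorithm that achieves a ratio above $1/3$ with constant probability reads $\Omega(n^2)$ distances, even when $k=m=2$.*

*Proof.* For (a), take a graph and use a single color. Put distance 1 between adjacent vertices and 2 between nonadjacent ones. A ratio above $1/2$ then decides whether the graph has an independent set of size $k$, which is W[1]-hard [6].

For (b), take two colors with $n/2$ points each, and require one point from each. Put distance 2 inside a color and distance 1 between the colors, except for one uniformly random pair of different colors, which is at distance 3. This is a metric, and a ratio above $1/3$ requires returning that pair. An algorithm that reads $T$ distances does so with probability at most $4(T+1)/n^2$. ∎

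## 5 Conclusions

When either the number of groups or the size of the solution is bounded, FMMD can be approximated with the same optimal ratio as MMD. The bounds on the groups are met exactly, and the dependence on $n$ is almost optimal. The main tool is a dichotomy for independent transversals under a packing promise: either a short search finds a solution, or the instance splits into small pieces with bounded overlap.

Two questions remain. The first is whether $f$ can be made small enough for practical use. The second is whether the ratio $1/2$ is attainable in polynomial time when both $k$ and $m$ are unbounded.
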